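\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\tM}{\tilde M}
\newcommand{\oO}{\overline\Omega}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf Learning to Control without a Model: Inactive Sets Decide\\[2pt] the Sample Complexity of Nonsmooth Elliptic Control}

\bigskip
Claude. Autonomous unpublished manuscript
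\end{center}

\noindent{\bf Abstract.}
We ask how many optimal controls are needed to learn the solution operator of a nonsmooth elliptic control problem when both the PDE and the regularizer are unknown and no state is observed. The inputs are Gaussian fields of Mat\'ern type. We prove that a single optimal control determines the PDE on its inactive set. Once the inactive sets of the training controls cover the domain and one control attains both bounds, every model with training error $\delta$ has worst-case test error $O(\delta^\gamma)$, where $\gamma$ tends to one as the smoothness of the coefficients grows. If some point is strictly active for all training controls, the stability is at best logarithmic. This yields a dichotomy. For box constraints, and for sparse control with Neumann conditions, the number of samples needed is bounded independently of the accuracy $\varepsilon$. For sparse control with Dirichlet conditions it lies between two positive powers of $1/\varepsilon$.

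\section{Introduction}

Optimal control problems for partial differential equations (PDEs) often have to be solved many times, for changing targets and sources. Constraints and sparsity penalties make the solution a nonsmooth function of these data. A learned solver moves most of the work offline, where the price is paid in solved training instances.

Song, Yuan, Yue, and Zeng \cite{SYYZ} introduced such a solver, the \texttt{iUzawa-Net}, and proved that it can approximate the solution operator to any accuracy. They also state that enough data allow this operator to be learned when neither the PDE nor the regularizer is known. Their theorems concern approximation only, and their experiments use $16384$ training instances. We determine, for elliptic problems, what ``enough data'' means. The answer depends on where the constraints are active.

\subsection{Model}

Let $\Omega\subset\bR^d$, $d\ge2$, be a bounded Lipschitz domain. Let $S$ be the solution operator of $Ay=-\dv(a\nabla y)+cy$ with homogeneous Dirichlet or Neumann conditions. For an input $F=(y_d,f)\in L^2(\Omega)^2$ we consider
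\begin{equation}\label{eq:ocp}
\min_{u\in L^2(\Omega)}\ \frac12\|S(u+f)-y_d\|^2+\frac\alpha2\|u\|^2+\int_\Omega\psi(u(x))\,dx .
\end{equation}
Here $\|\cdot\|$ is the $L^2(\Omega)$ norm, $\alpha>0$, and $\psi$ is proper, convex and lower semicontinuous, with domain in a known interval $[u_a,u_b]$. In terms of the resolvent $\varphi=(\alpha I+\partial\psi)^{-1}$, the optimal control is characterized by
\begin{equation}\label{eq:opt}
y=S(u+f),\qquad p=S(y_d-y),\qquad u=\varphi(p).
\end{equation}
We call $M=(a,c,\varphi)$ a \emph{model} and write $T_MF=u$ for its solution operator. The standard example is
\begin{equation}\label{eq:example}
\varphi(\tau)=\operatorname{proj}_{[u_a,u_b]}\big(\alpha^{-1}\operatorname{sgn}(\tau)(|\tau|-\beta)_+\big),\qquad u_a<0<u_b .
\end{equation}
It describes box constraints if $\beta=0$ and sparse control \cite{Stadler} if $\beta>0$.

The learner receives random inputs $F_1,\dots,F_N$ and the controls $u_i=T_MF_i$, and has to recover $T_M$. The matrix field $a$, the potential $c$ and the function $\varphi$ are all unknown. The state $y$ is never observed. The adjoint state $p$ is seen only through the unknown function $\varphi$, which erases it wherever $\varphi$ is flat.

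\subsection{Sample Complexity of Operator Learning}

The operator $T_M$ is Lipschitz continuous, but for \eqref{eq:example} it is neither linear nor holomorphic. For general Lipschitz operators, accuracy $\varepsilon$ can require a number of samples exponential in a power of $1/\varepsilon$ \cite{KLM}. For the linear operator $S$, Sch\"afer and Owhadi \cite{SO} and Boull\'e, Halikias, and Townsend \cite{BHT} showed that a number of pairs $(f,Sf)$ polylogarithmic in $1/\varepsilon$ suffices. Their results allow bounded measurable coefficients, whereas ours need smooth ones. On the other hand, they rely on superposition, on inputs designed by the learner, and on observing the solution. None of these is available for \eqref{eq:ocp}.

\subsection{Inverse Problems and Inverse Optimal Control}

Recovering coefficients from finitely many interior solutions is a classical problem; see \cite{Alessandrini,BCDPW} for scalar coefficients and \cite{BU} for matrices. Finitely many random measurements are treated for analytic inverse problems in \cite{APSS}. That one realization of a rough random source can reveal a differential operator is known from work on white noise sources \cite{HLO} and on statistics for stochastic PDEs \cite{AR}. We use this idea, in a form modeled on persistency of excitation \cite{WRMD}. In these works the observation map is known.

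Inverse optimal control \cite{Kalman,DHMW} recovers the objective from optimal behavior, usually with known dynamics. The preprint \cite{Noisy} gives a different dichotomy, concerning the rate at which an optimal control can be learned from noisy measurements of a parabolic equation with unknown potential. We know of no published result that recovers the PDE and the regularizer together from finitely many optimal controls.

\subsection{Methodology}

Suppose that two models produce the same control. On its inactive set, their adjoint states have the same level sets, so $\nabla p\wedge\nabla\tilde p=0$. This relation no longer contains the regularizers. At small scales it combines with the adjoint equations into a constant-coefficient differential relation for $y_d$. A rough random field satisfies no nontrivial relation of this kind, and we conclude that the fluxes $a\nabla p$ and $\tilde a\nabla\tilde p$ agree. This expresses the difference of the unobserved states through the adjoint states. A second use of roughness, now in the state equation, identifies the coefficients. All remainders are proportional to the distance between the models, which is why the final exponent is close to one.

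For the lower bounds we show that a control which is strictly active on a ball carries only polylogarithmically many bits about the coefficients inside it. We use the iterated Caccioppoli inequality of Bebendorf and Hackbusch \cite{BH} and a counting argument in the manner of Mandache \cite{Mandache}. An invariance of \eqref{eq:ocp} shows that the hidden coefficients nevertheless affect the controls for typical new inputs.

\subsection{Contributions}

\begin{enumerate}
\item[(i)] \emph{Generalization from finitely many samples} (Theorem~\ref{thm:main}). Suppose that the inactive sets cover $\oO$ and that one control attains both bounds. Then the training data determine $a$, $c$, $\varphi$ and $T_M$. For coefficients with $m$ bounded derivatives, every model satisfies
\[
\text{worst-case test error}\ \le\ C\,(\text{training error})^{m/(m+C_0)},
\]
with $C_0$ independent of $m$. The competing regularizer is an arbitrary convex function on $[u_a,u_b]$.
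\item[(ii)] \emph{The covering condition cannot be dropped} (Theorem~\ref{thm:blind}). If one point is strictly active for all training controls, then there are pairs of models near $M$ whose training controls differ by $\delta$ and whose mean test distance is at least $(\log(1/\delta))^{-C}$.
\item[(iii)] \emph{A dichotomy for the sample complexity} (Theorem~\ref{thm:dich}). For \eqref{eq:example}, with controls recorded to a precision polynomial in $\varepsilon$, the number of samples needed for accuracy $\varepsilon$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
& Neumann & Dirichlet\\\hline
box constraints ($\beta=0$) & $O(1)$ & $O(1)$\\
sparse control ($\beta>0$) & $O(1)$ & $\varepsilon^{-\Theta(1)}$
\end{tabular}
\end{center}
\end{enumerate}
These results concern the information in the data. They do not assert that a particular training algorithm finds a model with small training error.

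\subsection{Organization}

Section~\ref{sec:setup} specifies the models and the inputs. Section~\ref{sec:pos} proves the generalization estimate and applies it to the \texttt{iUzawa-Net}. Section~\ref{sec:neg} treats regions that no inactive set reaches. Section~\ref{sec:dich} proves the dichotomy, and Section~\ref{sec:concl} concludes.

\section{Models and Training Data}\label{sec:setup}

In this section, we fix the class of models and show that Gaussian inputs have the roughness that we need.

\subsection{Assumptions}

Fix $s>0$, $\Lambda\ge3$, and an integer $m\ge m_0:=\lceil s+d/2\rceil+2$. Let $V=H^1_0(\Omega)$ in the Dirichlet case and $V=H^1(\Omega)$ in the Neumann case.

\begin{assumption}\label{as:model}
In every model, $a$ is symmetric, $a\succeq\Lambda^{-1}I$, $c\ge0$, and $\|a\|_{W^{m,\infty}}+\|c\|_{W^{m,\infty}}\le\Lambda$. In the Neumann case, $c\ge\Lambda^{-1}$. The function $\varphi:\bR\to[u_a,u_b]$ is nondecreasing and $\Lambda$-Lipschitz.
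\end{assumption}

These functions $\varphi$ are exactly the resolvents that arise in \eqref{eq:ocp} with $\alpha\ge\Lambda^{-1}$.

\begin{assumption}\label{as:data}
The inputs are independent samples of a centered Gaussian measure $\mu$ on $C(\oO)^2$. Almost every sample lies in $C^{s_0}(\oO)^2$ for all $s_0<s$. The Cameron--Martin space $\cH$ contains $C_c^\infty(\Omega)^2$, and $\|h\|_{\cH}\le C\|h\|_{H^{s+d/2}(\bR^d)}$ for such $h$.
\end{assumption}

Independent Mat\'ern fields of smoothness $s$ on $\bR^d$ satisfy this assumption. On a cube, so do independent fields with covariance $(-\Delta+9I)^{-s-d/2}$ under Dirichlet or Neumann conditions, and their sums, since they are odd or even parts of periodic Mat\'ern fields. The elliptic experiments of \cite{SYYZ} use these fields with $d=s=2$.

We fix a noninteger $s_0>0$ with $s-\frac14<s_0<s$. Note that $s_0+3<m_0$. Constants $C$ may depend on $\Omega,s,m,\Lambda,u_a,u_b$ and $\mu$; further dependencies are stated.

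\begin{definition}
A number $\tau$ is \emph{regular} for $\varphi$ if $\varphi$ is smooth with positive derivative near $\tau$. It is \emph{flat} if $\varphi$ is constant near $\tau$. The \emph{inactive set} of a solution of \eqref{eq:opt} is $\{x\in\oO:p(x)\text{ is regular}\}$. A point $x$ is \emph{strictly active} if $p(x)$ is flat.
\end{definition}

For \eqref{eq:example}, the inactive set is $\{u_a<u<u_b\}$, with $\{u=0\}$ removed if $\beta>0$. It can therefore be read off from the data. For two models $M$ and $\tM=(\tilde a,\tilde c,\tilde\varphi)$ we set
\[
E(M,\tM)=\|a-\tilde a\|_\infty+\|c-\tilde c\|_\infty,\qquad
\delta(M,\tM)=\max_{1\le i\le N}\|T_MF_i-T_{\tM}F_i\|_\infty .
\]
We call $\delta(M,\tM)$ the \emph{training error}. The worst-case and the mean test error are
\[
\|T-\tilde T\|_*=\sup_{F\in L^2(\Omega)^2}\frac{\|TF-\tilde TF\|}{1+\|F\|},\qquad
\|T-\tilde T\|_\mu=\Big(\int\|TF-\tilde TF\|^2\,d\mu(F)\Big)^{1/2}.
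\]
Clearly $\|\cdot\|_\mu\le C\|\cdot\|_*$.

\subsection{Preliminaries}

The De Giorgi--Nash theorem up to the boundary (\cite[Theorem 8.29]{GT} and \cite{Nittka}) and interpolation give $\kappa_0,\kappa_1\in(0,1)$ such that, for all models,
\begin{equation}\label{eq:dgn}
\|Sg\|_{C^{\kappa_0}(\oO)}\le C\|g\|_{L^{2d}},\qquad
\|g\|_\infty\le C\|g\|^{\kappa_1}\|g\|_{C^{\kappa_0}(\oO)}^{1-\kappa_1}.
\end{equation}
In particular $y$, $p$ and $u$ are bounded in $C^{\kappa_0}(\oO)$ by $C(1+\|F\|_{L^{2d}})$. The energy estimate gives $\|(S-\tilde S)g\|\le CE(M,\tM)\|g\|$. We will also use
\begin{equation}\label{eq:coco}
|\varphi(\tau_1)-\varphi(\tau_2)|^2\le\Lambda\,(\varphi(\tau_1)-\varphi(\tau_2))(\tau_1-\tau_2).
\end{equation}

\begin{lemma}\label{lem:stab}
Let $(u,p)$ and $(\tilde u,\tilde p)$ solve \eqref{eq:opt} for $(M,F)$ and $(\tM,\tilde F)$, and put
\[
D=\|F-\tilde F\|+(1+\|F\|)E(M,\tM)+\|\varphi-\tilde\varphi\|_\infty .
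\]
Then $\|u-\tilde u\|+\|p-\tilde p\|\le CD$. If $F$ and $\tilde F$ are bounded in $L^{2d}$ by $R\ge1$, then $\|p-\tilde p\|_\infty\le CRD^{\kappa_1}$.
\end{lemma}

\begin{proof}
Let $\hat p=\tilde S(\tilde y_d-\tilde S(u+\tilde f))$ and $\hat u=\tilde\varphi(\hat p)$. Then $\|\hat p-p\|+\|\hat u-u\|\le CD$ and $\hat p-\tilde p=-\tilde S^2(u-\tilde u)$. By \eqref{eq:coco},
\[
\Lambda^{-1}\|\hat u-\tilde u\|^2\le\langle\hat p-\tilde p,\hat u-\tilde u\rangle
=\langle\tilde S^2(\hat u-u),\hat u-\tilde u\rangle-\|\tilde S(\hat u-\tilde u)\|^2\le CD\|\hat u-\tilde u\|.
\]
This gives the first assertion. The second follows from \eqref{eq:dgn}.
\end{proof}

\subsection{Gaussian Inputs Are Exciting}

Let $\cZ$ be the space of $\zeta\in C_c^\infty(B_1(0))$ orthogonal to all polynomials of degree at most $2m_0$. It is closed under differentiation. Write $\zeta_{x,r}=r^{-d}\zeta((\cdot-x)/r)$. For a pair $P=(P_1,P_2)$ of homogeneous cubic polynomials, let $|P|$ be the Euclidean norm of the coefficients.

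\begin{lemma}\label{lem:excite}
There are $\zeta^1,\dots,\zeta^k\in\cZ$ such that for $\mu$-almost every $F=(y_d,f)$ there is $r_0\in(0,1)$ with
\begin{equation}\label{eq:excite}
\max_{1\le j\le k}\big|\big\langle P_1(\partial)y_d+P_2(\partial)f,\ \zeta^j_{x,r}\big\rangle\big|\ \ge\ r^{s-3+1/4}\,|P|
\end{equation}
for all $P$, all dyadic $r\le r_0$, and all $x\in r\mathbb Z^d$ with $B_r(x)\subset\Omega$.
\end{lemma}

\begin{proof}
Let $n$ be the dimension of the space of pairs $P$, and take $k>4(d+(s+1)n)$. Choose nonzero $\zeta^j\in\cZ$ with disjoint supports. Let $X_j(P)$ be $r^3$ times the pairing in \eqref{eq:excite}, and put $g_j=(P_1(\partial)\zeta^j,P_2(\partial)\zeta^j)$. Then $X_j(P)=-\langle F,(g_j)_{x,r}\rangle$.

Let $|P|=1$. By the Fourier transform $g_j\ne0$, and by compactness $\|g_j\|_{L^2}\ge C^{-1}$. For a unit vector $\lambda\in\bR^k$, the function $h=\sum_j\lambda_jg_j((\cdot-x)/r)$ satisfies $\|h\|_{\cH}\le Cr^{-s}$. At $h$, the functional $\sum_j\lambda_jX_j(P)$ has modulus $\sum_j\lambda_j^2\|g_j\|_{L^2}^2\ge C^{-1}$. The standard deviation of a linear functional is its norm on $\cH$, so the covariance matrix of $(X_j(P))_j$ is at least $C^{-1}r^{2s}I$. Hence
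\[
\mu\big(\max_j|X_j(P)|\le2r^{s+1/4}\big)\le Cr^{k/4}.
\]
We sum over the $O(r^{-d})$ points $x$, over an $r^{s+1}$-net of the unit sphere with $O(r^{-(s+1)n})$ elements, and over dyadic $r$. The sum is finite. By the Borel--Cantelli lemma, almost surely none of these events occurs for small $r$. Passing from a net point to a nearby unit $P$ changes $X_j$ by at most $C\|F\|_\infty r^{s+1}$, which is less than $r^{s+1/4}$ for small $r$.
\end{proof}

We call $F\in C^{s_0}(\oO)^2$ \emph{exciting}, with threshold $r_0$, if \eqref{eq:excite} holds. This property does not involve the model.

\section{Generalization from Finitely Many Optimal Controls}\label{sec:pos}

In this section, we first identify the PDE on the inactive set of one control. We then combine several controls and recover the regularizer. All arguments are deterministic.

\subsection{One Control Determines the PDE on Its Inactive Set}

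We need two consequences of Taylor's theorem.

\begin{lemma}\label{lem:taylor}
Let $0<\tau\le s_0+2$ be a noninteger and $r\le1$. On $B_r(x_0)$, each of the following functions differs from a polynomial of degree at most $2m_0$ by at most $Cr^{\tau+1}$ times the product of the indicated norms:
\begin{enumerate}
\item[(i)] $(g_1-g_1(x_0))\,g_2$, where $g_1\in C^{\tau+1}$ and $g_2\in C^\tau$;
\item[(ii)] $(g_1-g_1(x_0))(g_2-g_2(x_0))$, where $g_1,g_2\in C^\tau$ and $\tau>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each factor by its Taylor polynomial. Every remainder of size $O(r^\tau)$ is multiplied by a factor of size $O(r)$. The only other remainder has size $O(r^{\tau+1})$.
\end{proof}

\begin{proposition}\label{prop:local}
There are $\kappa\in(0,1)$ and $C_1>0$, depending only on $d$ and $s$, with the following property. Let $F$ be exciting, and let $(y,p,u)$ solve \eqref{eq:opt} for $M$. Suppose that $B_\rho(x)\subset\Omega$, $\rho\le1$, and that $p$ maps $B_\rho(x)$ into a compact interval $J$ of regular points. Let $\tM$ be any model with $\|T_{\tM}F-u\|_\infty\le\delta$, and put $\eta=\|a-\tilde a\|_{W^{m_0,\infty}}+\|c-\tilde c\|_{W^{m_0,\infty}}$. Then
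\begin{equation}\label{eq:local}
|a(x)-\tilde a(x)|+|c(x)-\tilde c(x)|\le C\rho^{-C_1}\eta^{1-\kappa}\delta^{\kappa}.
\end{equation}
The constant $C$ depends in addition only on $\varphi$, $J$, $r_0$ and a bound for $\|F\|_{C^{s_0}}$.
\end{proposition}

\begin{proof}
We may assume $0<\delta<\eta$. The letter $K$ denotes varying quantities of the form $C\rho^{-C_1}$. Put $t=s_0+1$, and let $\tilde u$ and $\tilde p$ be the control and the adjoint state for $\tM$. We insert the control $u$ into the second model and normalize:
\[
\hat y=\tilde S(u+f),\quad \hat p=\tilde S(y_d-\hat y),\qquad
(b,e,z,w)=\eta^{-1}(\tilde a-a,\ \tilde c-c,\ \hat y-y,\ \hat p-p).
\]
Then $\|z\|+\|w\|\le C$, and
\begin{equation}\label{eq:diff}
\tilde Az-\dv(b\nabla y)+ey=0,\qquad \tilde Aw-\dv(b\nabla p)+ep+z=0 .
\end{equation}
The functions $y,p,u$ are bounded, and on $B_\rho(x)$ the control $u=\varphi(p)$ is as regular as $p$. We apply interior $C^{1,1/2}$ and Schauder estimates \cite{GT}, a number of times depending only on $s$, first to \eqref{eq:opt} and then to \eqref{eq:diff}. This gives
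\begin{equation}\label{eq:schauder}
\|(y,p,u,z,w)\|_{C^{t+1}(B_{\rho/2}(x))}\le K .
\end{equation}

We use two scales. Let $\nu=4\lceil t+3\rceil$, let $r_2$ be the smallest dyadic number with $\delta/\eta\le r_2^{\nu(t+2)}$, and let $r_1=r_2^\nu$. Thus
\begin{equation}\label{eq:scales}
\delta/\eta\le r_1^{t+2},\qquad r_1^{1/4}\le r_2^{t+3}.
\end{equation}
It suffices to prove
\begin{equation}\label{eq:goal}
|b(x)|+|e(x)|\le Kr_2^{1/2},
\end{equation}
since this is \eqref{eq:local} with $\kappa=1/(2\nu(t+2))$. We may assume $r_2\le\min\{r_0,\rho/(20d)\}$, because otherwise \eqref{eq:goal} follows from $|b|+|e|\le1$.

\smallskip
\emph{Step 1: elimination of the regularizers.} Let $G$ be the inverse of $\varphi|_J$, extended continuously by constants to $\bR$, and let $H=G\circ\tilde\varphi$. Both functions are Lipschitz. We have $\|\tilde p-\hat p\|_\infty=\|\tilde S^2(\tilde u-u)\|_\infty\le C\delta$. On $B_\rho(x)$ we also have $p=G(u)$ and $G(\tilde u)=H(\tilde p)$. Hence $R:=p-H(\hat p)$ satisfies $|R|\le C\delta$ there.

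Let $W=\nabla p\wedge\nabla w$, with entries $W_{jk}=\partial_jp\,\partial_kw-\partial_kp\,\partial_jw$. The identity $\partial_j(H(\hat p)\partial_k\hat p)=\partial_k(H(\hat p)\partial_j\hat p)$ holds for smooth $H$, and by approximation for our $H$. Therefore
\begin{equation}\label{eq:W}
\eta W_{jk}=\partial_j(R\,\partial_k\hat p)-\partial_k(R\,\partial_j\hat p),
\qquad
|\langle W,\chi\rangle|\le K\,\frac\delta\eta\,\|\nabla\chi\|_{L^1}
\end{equation}
for all $\chi\in C_c^\infty(B_{\rho/2}(x))$.

\smallskip
\emph{Step 2: frozen equations.} Let $r\in\{r_1,r_2\}$ and $x_0\in r\mathbb Z^d\cap B_{\rho/3}(x)$. For distributions $g_1,g_2$ we write $g_1\equiv_\tau g_2$ if
\[
|\langle g_1-g_2,\zeta_{x_0,r}\rangle|\le C_\zeta Kr^\tau\qquad\text{for all }\zeta\in\cZ .
\]
Applying a homogeneous constant-coefficient operator of order $j$, with coefficients bounded by $K$, turns $\equiv_\tau$ into $\equiv_{\tau-j}$. Since $t-s-\frac14>\frac12$, the excitation property \eqref{eq:excite} gives
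\begin{equation}\label{eq:rule}
P_1(\partial)y_d+P_2(\partial)f\equiv_{t-3}0\quad\Longrightarrow\quad|P|\le Kr^{1/2}.
\end{equation}
Let $L=-a(x_0):\nabla^2$, $\tilde L=-\tilde a(x_0):\nabla^2$ and $B=-b(x_0):\nabla^2$. Write \eqref{eq:opt} and \eqref{eq:diff} as differential equations in nondivergence form. By \eqref{eq:schauder}, all terms other than $y_d$, $f$ and the second-order terms are bounded by $K$ in $C^t$, so they are $\equiv_t0$. Lemma~\ref{lem:taylor}(i) with $\tau=s_0$ allows us to freeze the leading coefficients. We obtain
\begin{equation}\label{eq:frozen}
Lp\equiv_ty_d,\qquad Ly\equiv_tf,\qquad \tilde Lw\equiv_t-Bp,\qquad \tilde Lz\equiv_t-By .
\end{equation}

\smallskip
\emph{Step 3: the fluxes agree.} Take $r=r_1$, and let $g=\nabla p(x_0)$ and $h=\nabla w(x_0)$. Test \eqref{eq:W} with a bump of radius $r$ and integral one. Since $W$ is $K$-Lipschitz, \eqref{eq:scales} gives $|g\wedge h|\le Kr$. By \eqref{eq:W} and \eqref{eq:scales} we also have $W\equiv_{t+1}0$. Lemma~\ref{lem:taylor}(ii) with $\tau=t$, applied to $(\nabla p-g)\wedge(\nabla w-h)$, then yields
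\[
g\wedge\nabla w-h\wedge\nabla p\equiv_{t+1}0 .
\]
We apply $L\tilde L$ and use \eqref{eq:frozen} to get
\[
\big[(g\wedge\nabla)B+(h\wedge\nabla)\tilde L\big]y_d\equiv_{t-3}0 .
\]
By \eqref{eq:rule}, all coefficients of the cubic polynomials
\begin{equation}\label{eq:cubic}
(g\wedge\xi)\,\big(\xi\cdot b(x_0)\xi\big)+(h\wedge\xi)\,\big(\xi\cdot\tilde a(x_0)\xi\big)
\end{equation}
are at most $Kr^{1/2}$.

Let $n$ be a unit vector parallel to the longer of $g$ and $h$. The component of the shorter vector orthogonal to $n$ has length at most $|g\wedge h|^{1/2}$. So $g=g_0n+O(Kr^{1/2})$ and $h=h_0n+O(Kr^{1/2})$ with scalars $g_0,h_0$. Put $Q=g_0b(x_0)+h_0\tilde a(x_0)$. By \eqref{eq:cubic}, the coefficients of $(n\wedge\xi)(\xi\cdot Q\xi)$ are at most $Kr^{1/2}$. Since $d\ge2$, some entry of $n\wedge\xi$ is a nonzero polynomial. A product of nonzero polynomials is nonzero, so compactness of the unit spheres gives $|Q|\le Kr^{1/2}$.

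Consider the normalized flux difference
\[
\Sigma=b\nabla p+\tilde a\nabla w=\eta^{-1}(\tilde a\nabla\hat p-a\nabla p).
\]
We have $\Sigma(x_0)=Qn+O(Kr^{1/2})$ at every grid point $x_0$, and $\Sigma$ is $K$-Lipschitz. Together with \eqref{eq:scales}, this gives
\begin{equation}\label{eq:flux}
|\Sigma|\le Kr_1^{1/2}\le Kr_2^{t+3}\qquad\text{on }B_{\rho/4}(x).
\end{equation}

\smallskip
\emph{Step 4: the coefficients agree.} Take $r=r_2$, and let $x_0$ be a grid point nearest to $x$. The second equation in \eqref{eq:diff} reads $z+\tilde cw+ep=\dv\Sigma$. By \eqref{eq:flux}, $\dv\Sigma\equiv_{t+2}0$. Since $\tilde c,e\in C^{t+2}$, Lemma~\ref{lem:taylor}(i) with $\tau=t+1$ gives
\[
z+\tilde c(x_0)w+e(x_0)p\equiv_{t+2}0 .
\]
We apply $\partial_1L\tilde L$ and use all four relations in \eqref{eq:frozen}:
\[
\partial_1Bf+\partial_1\big(\tilde c(x_0)B-e(x_0)\tilde L\big)y_d\equiv_{t-3}0 .
\]
By \eqref{eq:rule}, $|b(x_0)|+|\tilde c(x_0)b(x_0)-e(x_0)\tilde a(x_0)|\le Kr^{1/2}$. Since $\tilde a\succeq\Lambda^{-1}I$, this bounds $|b(x_0)|+|e(x_0)|$ by $Kr^{1/2}$. The Lipschitz continuity of $b$ and $e$ now gives \eqref{eq:goal}.
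\end{proof}

\subsection{The Training Error Controls the Worst-Case Test Error}

\begin{theorem}\label{thm:main}
There is $C_0=C_0(d,s)>0$ such that the following holds with $\gamma=m/(m+C_0)$. Let $F_1,\dots,F_N$ be exciting, as is almost surely the case. Let $M$ be any model, and let $I_1,\dots,I_N$ be the inactive sets of its training controls.
\begin{enumerate}
\item[(i)] If $\delta(M,\tM)=0$, then $\tilde a=a$ and $\tilde c=c$ on $I_1\cup\dots\cup I_N$.
\item[(ii)] If $I_1\cup\dots\cup I_N=\oO$, then there is $C$ such that
\[
E(M,\tM)\le C\,\delta(M,\tM)^\gamma\qquad\text{for every model }\tM .
\]
\item[(iii)] If in addition some training control takes both values $u_a$ and $u_b$ in $\Omega$, then there is $C$ such that
\[
\|\varphi-\tilde\varphi\|_\infty+\|T_M-T_{\tM}\|_*\le C\,\delta(M,\tM)^\gamma\qquad\text{for every model }\tM .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:local} with $\delta\downarrow0$, together with continuity up to $\partial\Omega$.

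For (ii), abbreviate $E=E(M,\tM)$ and $\delta=\delta(M,\tM)$, and define $\eta$ as in Proposition~\ref{prop:local}. By (i) we may assume $\delta>0$. By compactness there are $\rho_0>0$ and finitely many compact intervals of regular points such that, for every $x\in\oO$, some $p_i$ maps $\oO\cap B_{\rho_0}(x)$ into one of them. Since $\Omega$ is Lipschitz, after decreasing $\rho_0$, every point of $\Omega$ lies within $C\rho$ of the center of a ball $B_\rho(x)\subset\Omega$ whenever $\rho\le\rho_0$. Proposition~\ref{prop:local} gives
\[
E\le C\big(\eta\rho+\rho^{-C_1}\eta^{1-\kappa}\delta^\kappa\big).
\]
Put $\kappa_2=\kappa/(1+C_1)$. If $\delta<\eta$, the choice $\rho=\rho_0(\delta/\eta)^{\kappa_2}$ yields $E\le C\eta^{1-\kappa_2}\delta^{\kappa_2}$. If $\delta\ge\eta$, this inequality follows from $E\le\eta$. Interpolation between $L^\infty$ and $W^{m,\infty}$ gives $\eta\le CE^{1-m_0/m}$. As $E$ is bounded, we conclude that $E^{\kappa_2+m_0/m}\le C\delta^{\kappa_2}$. This is (ii) with $C_0=m_0/\kappa_2$.

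For (iii), let $u_i$ take both values on a compact connected set $\Gamma\subset\Omega$. The gradients of $y_i$ and $p_i$ are bounded near $\Gamma$. We multiply \eqref{eq:diff} by $\eta$ and apply the local boundedness estimate \cite[Theorem 8.17]{GT} to the two equations in turn. Since $\|\hat y_i-y_i\|+\|\hat p_i-p_i\|\le CE$, this gives $|\hat p_i-p_i|\le CE$ on $\Gamma$. Thus $|\tilde p_i-p_i|\le C(E+\delta)$ on $\Gamma$, and
\[
|\varphi(p_i)-\tilde\varphi(p_i)|\le|u_i-\tilde u_i|+\Lambda|\tilde p_i-p_i|\le C\delta^\gamma\qquad\text{on }\Gamma .
\]
The set $p_i(\Gamma)$ is an interval $[\tau_a,\tau_b]$ with $\varphi(\tau_a)=u_a$ and $\varphi(\tau_b)=u_b$. For $\tau\ge\tau_b$ we have
\[
\varphi(\tau)=u_b\ge\tilde\varphi(\tau)\ge\tilde\varphi(\tau_b)\ge u_b-C\delta^\gamma ,
\]
and the case $\tau\le\tau_a$ is symmetric. Hence $\|\varphi-\tilde\varphi\|_\infty\le C\delta^\gamma$. Lemma~\ref{lem:stab} completes the proof.
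\end{proof}

\begin{remark}\label{rem:const}
The constants depend on $M$ and on the inputs only through $\varphi$, $\rho_0$, the chosen intervals, $\Gamma$, the thresholds $r_0$ and a bound for $\|F_i\|_{C^{s_0}}$. By Lemma~\ref{lem:stab}, the constant in (ii) can therefore be kept fixed when $(a,c)$ is slightly perturbed.
\end{remark}

\begin{remark}
In \cite[Sections 5.1 and 5.2]{SYYZ} the bounds are known continuous functions that change with the instance, so that $u=\operatorname{proj}_{[u_a(x),u_b(x)]}\varphi(p)$. Parts (i) and (ii) remain true if the points where a bound is attained are removed from $I_i$. Indeed, on small balls we can choose $J$ with $\varphi(J)\subset[u_a(x),u_b(x)]$, and then $G(\tilde u)=H(\tilde p)$ still holds in Step 1. About $30\%$ of the training controls in the first experiment of \cite{SYYZ} touch neither bound. In the continuous problem, any one such control determines the PDE.
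\end{remark}

\subsection{Consequence for the iUzawa-Net}

\begin{corollary}\label{cor:net}
Assume the hypotheses of Theorem~\ref{thm:main}(iii). Let $\mathcal K\subset L^2(\Omega)^2$ be bounded and contain the training inputs. Suppose that a map $\cT:\mathcal K\to L^2(\Omega)$ satisfies
\[
\sup_{F\in\mathcal K}\|\cT F-T_{\tM}F\|\le\varepsilon_0\ \text{ for some model }\tM,\qquad
\max_i\|\cT F_i-u_i\|\le\varepsilon_1 .
\]
Then $\sup_{F\in\mathcal K}\|\cT F-T_MF\|\le\varepsilon_0+C(\varepsilon_0+\varepsilon_1)^{\kappa_1\gamma}$, with $C$ independent of $\cT$ and $\tM$.
\end{corollary}

\begin{proof}
By \eqref{eq:dgn}, $\delta(M,\tM)\le C(\varepsilon_0+\varepsilon_1)^{\kappa_1}$. Now apply Theorem~\ref{thm:main}(iii).
\end{proof}

For fixed admissible preconditioners, \cite[Proposition 4.6]{SYYZ} shows that $O(\log(1/\varepsilon_0))$ Uzawa steps, each with error at most a small multiple of $\varepsilon_0$, give the optimal control to accuracy $\varepsilon_0$. The first hypothesis therefore holds for a sufficiently deep \texttt{iUzawa-Net} that is algorithm tracking with that tolerance for \emph{some} model. If it also fits the training controls, it is accurate on all of $\mathcal K$, whatever its number of parameters.

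Some restriction on the learned PDE is necessary. If $v$ is orthogonal to all $u_i+f_i$ and all $y_{d,i}-y_i$, then the operator $S+v\otimes v$ reproduces every training control.

\section{Regions That No Inactive Set Reaches}\label{sec:neg}

In this section, we show that coefficients hidden by the active sets cannot be learned stably. We fix a model $M$ with $\|a\|_{W^{m,\infty}}+\|c\|_{W^{m,\infty}}<\Lambda$ whose resolvent has a regular point. Constants may depend on $M$. We consider a ball $B_{4\ell}(x_0)\subset\Omega$ with $\ell\le1$, and models $M_q=(a,c+q,\varphi)$ with $0\le q\le1$ supported in $B_\ell(x_0)$. Their operators are denoted by $A_q$, $S_q$ and $T_q$.

\subsection{The Information in One Control}

\begin{lemma}\label{lem:bits}
Let $\|F\|_\infty\le R$, $R\ge2$, and $0<\delta\le\frac12$. Let $\mathcal Q$ be a family of such potentials whose controls $T_qF$ all coincide on $B_{4\ell}(x_0)$. Then $\mathcal Q$ can be split into at most
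\[
\exp\Big(C\log^{d+1}\frac{R}{\ell\delta}\Big)
\]
classes such that $\|T_qF-T_{\tilde q}F\|_\infty\le\delta$ whenever $q$ and $\tilde q$ are in the same class.
\end{lemma}

\begin{proof}
Let $0<\tau<1$, $k=\lceil\log_2(R/\tau)\rceil$ and $\lambda=\ell/k$. Define the shells
\[
O_j=\{x:\ \ell+j\lambda<|x-x_0|<4\ell-j\lambda\},\qquad0\le j\le k .
\]
Take a grid of cubes of side $\lambda/C_2$, with $C_2$ a large constant. At most $Ck^d$ of them lie in $O_0$. We classify $q$ by the means of its state and adjoint state over these cubes, rounded to multiples of $\tau$. The means are bounded by $CR$, so there are at most $(CR/\tau)^{Ck^d}$ classes.

For $q$ and $\tilde q$ in one class, let $z$, $w$ and $v$ be the differences of the states, adjoint states and controls. Outside $\overline{B_\ell(x_0)}$ we have $Az=v$ and $Aw=-z$, and $v=0$ on $B_{4\ell}(x_0)$. Put $Z=(z,w)$. The Poincar\'e inequality on the cubes and the Caccioppoli inequality give
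\[
\|Z\|_{L^2(O_{j+1})}\le\frac{C\lambda}{C_2}\|\nabla Z\|_{L^2(O_{j+1/2})}+C\tau\le\frac12\|Z\|_{L^2(O_j)}+C\tau
\]
if $C_2$ is large enough. Hence $\|Z\|_{L^2(O_k)}\le C(2^{-k}R+\tau)\le C\tau$.

Let $\chi$ be a smooth cutoff with $|\nabla\chi|\le C/\ell$ that equals $0$ for $|x-x_0|\le9\ell/4$ and $1$ for $|x-x_0|\ge11\ell/4$. One more Caccioppoli inequality on $O_k$ shows that
\[
A(\chi z)=v+R_1,\qquad A(\chi w)=-\chi z+R_2,\qquad\|R_1\|_{V^*}+\|R_2\|_{V^*}\le C\tau\ell^{-2}.
\]
Since $\chi=1$ wherever $v\ne0$, inequality \eqref{eq:coco} gives
\[
\Lambda^{-1}\|v\|^2\le\langle v,\chi w\rangle\le-\|Sv\|^2+C\tau\ell^{-2}\|v\| .
\]
By \eqref{eq:dgn}, $\|v\|_\infty\le CR(\tau\ell^{-2})^{\kappa_1}$. This is at most $\delta$ for $\tau=(\ell\delta/R)^{C}$ with $C$ large.
\end{proof}

\subsection{Hidden Coefficients Affect Typical Controls}

\begin{lemma}\label{lem:sep}
There is a function $\omega>0$ in $\Omega$, depending only on $M$, with $(A+1)\omega\ge0$ and the following property. For every $h\le\ell$ there are $n\ge C^{-1}(\ell/h)^d$ and admissible potentials $q_\sigma$, $\sigma\in\{0,1\}^n$, supported in $B_\ell(x_0)$, such that $\|q_\sigma\|_\infty\le h^m$ and
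\[
\|T_{q_\sigma}-T_{q_{\tilde\sigma}}\|_\mu\ge C^{-1}h^{m+s+d+2}\inf_{B_\ell(x_0)}\omega\qquad\text{for }\sigma\ne\tilde\sigma .
\]
\end{lemma}

\begin{proof}
Choose a ball $B_0$ and $p_*\in C_c^\infty(\Omega)$ equal to a regular point on $B_0$. The input $F_*=(Ap_*,-\varphi(p_*))$ has state $0$ and adjoint state $p_*$ for the model $M$. By Lemma~\ref{lem:stab}, there are a neighborhood $\mathcal O$ of $F_*$ in $L^{2d}(\Omega)^2$, a compact interval $J$ of regular points, and $\varepsilon_0\in(0,1)$ with the following property. If $F\in\mathcal O$ and $\|q\|_\infty,\|g\|_\infty\le\varepsilon_0$, then the adjoint state for $M_q$ and $F+(0,g)$ maps $B_0$ into $J$. Since $\cH$ is dense in $L^{2d}(\Omega)^2$, we have $\mu(\mathcal O)>0$ \cite{Bogachev}.

Put $\omega=(A+1)^{-2}1_{B_0}$. By the maximum principle, $\omega>0$ in $\Omega$, $(A+1)\omega\ge0$, and $S_q^21_{B_0}\ge\omega$ for $0\le q\le1$.

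Take $n$ disjoint balls of radius $h$ in $B_\ell(x_0)$, and let $b_1,\dots,b_n$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, one in each ball. Set $q_\sigma=\varepsilon_0h^m\sum_j\sigma_jb_j$. After decreasing $\varepsilon_0$, all $M_{q_\sigma}$ satisfy Assumption~\ref{as:model}. Let $q=q_\sigma$ and $\tilde q=q_{\tilde\sigma}$, where without loss of generality $\sigma_j=1$ and $\tilde\sigma_j=0$. Define
\[
v=h^{s+2}b_j,\qquad\Xi=(v,A_qv),\qquad g=(q-\tilde q)v=\varepsilon_0h^{m+s+2}b_j^2 .
\]
Since $m-1\ge s+d/2$, Assumption~\ref{as:data} and scaling give $\|\Xi\|_{\cH}\le C$. An optimal control depends on the input only through $y_d-Sf$, as noted in \cite[Lemma 3.2]{SYYZ}. Therefore
\[
T_q(F+\Xi)=T_qF,\qquad T_{\tilde q}(F+\Xi)=T_{\tilde q}(F+(0,g)).
\]
Write $D(F)=\|T_qF-T_{\tilde q}F\|$ and $U=T_{\tilde q}(F+(0,g))-T_{\tilde q}F$. The triangle inequality gives $\|U\|\le D(F)+D(F+\Xi)$.

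The difference of adjoint states that corresponds to $U$ is $-S_{\tilde q}^2(U+g)$. If $F\in\mathcal O$, its modulus is at most $C|U|$ on $B_0$. Hence
\[
\int_\Omega g\,\omega\le\int_{B_0}S_{\tilde q}^2g\le C\|U\|\le C\big(D(F)+D(F+\Xi)\big),\qquad F\in\mathcal O .
\]
We integrate over $\mathcal O$. By the Cameron--Martin formula \cite{Bogachev} and the Cauchy--Schwarz inequality,
\[
\int D(F+\Xi)\,d\mu(F)\le e^{\|\Xi\|_{\cH}^2/2}\,\|T_q-T_{\tilde q}\|_\mu .
\]
Since $\int g\ge C^{-1}h^{m+s+d+2}$, the lemma follows.
\end{proof}

\subsection{Logarithmic Instability}

\begin{theorem}\label{thm:blind}
Let $F_1,\dots,F_N$ be bounded inputs. Suppose that some $x_0\in\Omega$ is strictly active for all $N$ training controls of $M$. Then there is $C$ such that for every small $\delta$ there are models $M_1,M_2$ with
\[
\delta(M_1,M_2)\le\delta,\qquad\|T_{M_1}-T_{M_2}\|_\mu\ge\big(\log(1/\delta)\big)^{-C}.
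\]
They share $a$ and $\varphi$ with $M$, and their potentials converge uniformly to $c$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Fix $\ell$ so small that each $p_i$ maps $\overline{B_{4\ell}(x_0)}\subset\Omega$ into an open interval on which $\varphi$ is constant. By Lemma~\ref{lem:stab}, the same holds for $M_q$ if $\|q\|_\infty$ is small. So for small $h$, Lemma~\ref{lem:bits} applies to the family of Lemma~\ref{lem:sep} and to each $F_i$. The common refinement of the $N$ partitions has at most $\exp(C\log^{d+1}(1/\delta))$ classes. Let $h$ be a sufficiently small multiple of $(\log(1/\delta))^{-(d+1)/d}$. Then $2^n$ exceeds this number, and two potentials share a class. Their models have the stated properties.
\end{proof}

In contrast, if the inactive sets cover $\oO$, then Theorem~\ref{thm:main}(ii), Remark~\ref{rem:const} and Lemma~\ref{lem:stab} give $\|T_{M_1}-T_{M_2}\|_*\le C\delta^\gamma$ for all such pairs near $M$. For the resolvents \eqref{eq:example}, one of the two situations occurs unless at every uncovered point some adjoint state lies exactly at a corner of $\varphi$.

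\section{A Dichotomy for the Sample Complexity}\label{sec:dich}

In this section, we determine which situation random inputs produce. Fix a resolvent $\varphi$ that has a regular point and takes both values $u_a$ and $u_b$. Fix also $\lambda>1/\gamma$.

A learner receives $N$ independent inputs and the corresponding controls, each with an arbitrary error of at most $\varepsilon^\lambda$ in $L^\infty(\Omega)$. It returns a map $\hat T$ and may be randomized. Let $N(\varepsilon)$ be the least $N$ for which some learner achieves $\|\hat T-T_M\|_\mu\le\varepsilon$ with probability at least $3/4$, for all models $M$ with resolvent $\varphi$ and all choices of the errors.

\begin{theorem}\label{thm:dich}
The following assertions hold as $\varepsilon\to0$.
\begin{enumerate}
\item[(i)] In the Neumann case, and in the Dirichlet case if $0$ is regular, $N(\varepsilon)=O(1)$. The learner need not know $\varphi$, and it achieves the accuracy in the norm $\|\cdot\|_*$. The hypotheses of Theorem~\ref{thm:main}(iii) hold with probability at least $1-2e^{-N/C}$.
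\item[(ii)] In the Dirichlet case, if $0$ is flat, then
\[
\varepsilon^{-\frac{d}{m+s+d+2}+o(1)}\le N(\varepsilon)\le\varepsilon^{-C}.
\]
The lower bound holds even if the learner knows $a$ and $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $p_1$ be a constant function equal to a regular point, with $p_1=0$ in the Dirichlet case. Let $J$ be a compact interval of regular points with this constant in its interior. Choose $\tau_a,\tau_b$ with $\varphi(\tau_a)=u_a$ and $\varphi(\tau_b)=u_b$. Let $p_2\in C_c^\infty(\Omega)$ take the values $\tau_a-1$ and $\tau_b+1$ on a compact connected set $\Gamma\subset\Omega$.

The input $(Ap_j,-\varphi(p_j))$ has adjoint state $p_j$. As $(a,c)$ varies, these inputs stay in a compact subset of $L^{2d}(\Omega)^2$, a space in which $\mu$ has full support. Balls of a fixed radius around them therefore have measure bounded below. By Lemma~\ref{lem:stab}, each of the events
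\[
p(\oO)\subset J,\qquad\{u_a,u_b\}\subset u(\Gamma)
\]
has probability at least $C^{-1}$, uniformly in $(a,c)$. Each occurs for at least one of the $N$ samples, except with probability $2e^{-N/C}$ in total.

Fix $N$ so that this probability is at most $1/8$. Then fix $R$ and $r_0$ so that, with probability at least $7/8$, all inputs are exciting with threshold $r_0$ and bounded by $R$ in $C^{s_0}$. The learner returns $T_{\tM}$ for any model $\tM$ that matches the observed controls within $\varepsilon^\lambda$; the true model is one such. Then $\delta(M,\tM)\le2\varepsilon^\lambda$. By Theorem~\ref{thm:main} and Remark~\ref{rem:const}, with probability at least $3/4$ we have $\|T_M-T_{\tM}\|_*\le C\varepsilon^{\lambda\gamma}=o(\varepsilon)$, uniformly in $(a,c)$.

(ii) Suppose that a learner succeeds with $N$ samples, and fix $M$ as in Section~\ref{sec:neg}. By Fernique's theorem \cite{Bogachev}, with probability at least $7/8$ all inputs satisfy $\|F_i\|_\infty\le R:=C\sqrt{\log(2N)}$. On this event, \eqref{eq:dgn} and the boundary condition give
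\[
|p_i(x)|\le CR\,\dist(x,\partial\Omega)^{\kappa_0}\qquad\text{for every model.}
\]
Let $B^*\subset\Omega$ be a fixed ball that touches $\partial\Omega$ at a point $x^*$. Put $\ell=C^{-1}R^{-1/\kappa_0}$ with $C$ large, and let $x_0$ lie on the radius of $B^*$ through $x^*$, at distance $5\ell$ from $x^*$. Since $0$ is flat, all training controls of all models $M_q$ equal $\varphi(0)$ on $B_{4\ell}(x_0)$. Hopf's barrier in $B^*$ gives $\omega\ge C^{-1}\dist(\cdot,\partial B^*)\ge C^{-1}\ell$ on $B_\ell(x_0)$.

Apply Lemma~\ref{lem:bits} with $\delta=\varepsilon^\lambda$ to the family of Lemma~\ref{lem:sep}. We choose the errors so that, for each $i$, the learner sees the control of a fixed representative of the class of $q_\sigma$. For fixed inputs it then sees one of at most $\exp(CN\log^{d+1}(N/\varepsilon))$ data sets. This number is at most $2^n/8$ for a suitable
\[
h\ge N^{-1/d}\big(\log(N/\varepsilon)\big)^{-C}.
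\]
Suppose that the separation in Lemma~\ref{lem:sep} exceeds $2\varepsilon$. Then each output of the learner is accurate for at most one $\sigma$. Averaging over $\sigma$, over the inputs and over the learner's randomness, the success probability is at most $\frac18+\frac18$. This is a contradiction. Hence
\[
\varepsilon\ge N^{-(m+s+d+2)/d}\big(\log(N/\varepsilon)\big)^{-C},
\]
which is the lower bound.

For the upper bound, the admissible coefficients are uniformly Lipschitz. They therefore have an $\varepsilon/C$-net in $L^\infty$ with at most $\exp(C\varepsilon^{-d})$ elements. By Lemma~\ref{lem:stab}, one of the corresponding operators is within $\varepsilon/4$ of $T_M$ in $\|\cdot\|_\mu$. The learner minimizes the empirical mean squared $L^2$ error over the net. All controls are bounded and $\varepsilon^\lambda=o(\varepsilon)$, so Hoeffding's inequality and a union bound show that $N=C\varepsilon^{-d-4}$ samples suffice.
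\end{proof}

For \eqref{eq:example}, the point $0$ is regular if $\beta=0$ and flat if $\beta>0$. This gives the table in the introduction.

\section{Conclusions}\label{sec:concl}

We have shown that the solution operator of a nonsmooth elliptic control problem can be learned from optimal controls alone, with both the PDE and the regularizer unknown. The amount of data needed is decided by the inactive sets. If they cover the domain and one control attains both bounds, a fixed training set supports every accuracy, and for smooth coefficients the test error is almost proportional to the training error. A sparsity penalty with Dirichlet conditions always hides a boundary layer, and the required number of samples then grows polynomially.

Several questions remain open. The two exponents in Theorem~\ref{thm:dich}(ii) do not match, and we have not estimated the constants in Theorem~\ref{thm:main}. The lower bounds use controls of finite precision, so they do not decide whether exact controls determine the hidden coefficients. Parabolic problems are not covered by our proofs.

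\end{document}
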